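# Efficient Dimension-Free Reinforcement Learning in Norm-Bounded Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sketching makes high-dimensional linear bandits fast, but its regret bounds need a light spectral tail. Guarantees for exploration in linear and kernel Markov decision processes (MDPs) likewise rely on a small dimension or on decaying eigenvalues. We show that no such condition is needed when the action set is finite. Consider a linear MDP with horizon $H$, $K$ actions, total reward at most $1$, contexts of Euclidean norm at most $1$, and reward and transition weights of norm at most $S$. We give a polynomial-time algorithm whose expected regret over $T$ episodes is $\tilde O(H^2K^{3/2}S^2T^{21/22})$ in every dimension, even for adversarial initial states. The algorithm explores by trying to return to contexts it has already seen. The guarantee extends to every bounded kernel with a separable feature space. For a fixed initial state and a fixed number of actions, we also show that the optimal dimension-free exponent of $T$ is $3/4$. Our algorithm for that exponent is not computationally efficient.

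## 1 Introduction

In a linear contextual bandit, the learner sees a context vector for each action and receives a reward whose mean is linear in the chosen vector. A linear MDP [Jin et al., 2020] also lets the action influence the next contexts. The standard algorithms for both problems keep a covariance matrix $\mathbf V$ and explore with the bonus $\sqrt{\mathbf x^\top\mathbf V^{-1}\mathbf x}$.

When the dimension $d$ is comparable to the number of rounds $T$, these methods are slow and their bounds are vacuous. Kuzborskij et al. [2019] and Chen et al. [2020] address this regime by sketching $\mathbf V$. Their bounds depend on the spectral tail that the sketch discards, and a heavy tail makes them vacuous again [Wen et al., 2026]. For bandits with few actions, random exploration avoids the problem and gives dimension-free regret of order $T^{3/4}$ [Abe and Long, 1999; Foster and Rakhlin, 2020].

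In an MDP, random exploration can cost a factor $K^H$. The efficient methods that avoid this cost have bounds that depend on $d$ [Jin et al., 2020; He et al., 2023] or on the spectrum of a kernel [Yang et al., 2020]. Vakili [2024] asks which regret rates are possible in kernel MDPs, and Hu and Simchi-Levi [2026] study the Sobolev case.

The closest result is by Golowich et al. [2024]. They explore $\ell_1$-bounded linear MDPs in polynomial time, with a number of samples polylogarithmic in $d$. Converting Euclidean bounds into their assumptions costs a power of $d$.

The difficulty is that every context may contain a component that never appears again. The usual bonus stays large on such components, so it cannot distinguish noise from an unexplored region. We replace it by the reward $\mathbf z^\top\mathbf V^{-1}\mathbf x$, where $\mathbf z$ is a stored context selected before the episode. A policy collects this reward only by reproducing an unfamiliar part of $\mathbf z$.

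Our contributions, all for $K$ actions and norm bound $S$, are as follows.

- We show that all transition laws at a given step have densities of $L_2$ norm at most $\sqrt2S$ with respect to one unknown probability measure (Theorem 1).
- We give an algorithm with regret $\tilde O(H^2K^{3/2}S^2T^{21/22})$ for adversarial initial states. Its running time is polynomial in $H,K,T$ and linear in $d$ (Theorem 2). To our knowledge, this is the first efficient guarantee under Euclidean norm bounds that is polynomial in $H$ and free of both dimension and spectrum.
- For fixed $K$ and a fixed initial state, we determine the optimal exponent of $T$ when computation is unrestricted. It is $3/4$, as for bandits (Theorem 3).

## 2 Preliminaries

We fix notation, describe the model, and recall two known tools.

### 2.1 Notation and Definition

Vector norms are Euclidean, $b_+=\max\{b,0\}$, and $q(f)=\int f\,dq$ for a measure $q$. The notation $\tilde O$ hides absolute constants and powers of $\log(HT)$.

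**Definition 1.** *A measure $q$ of mass at most one is $(\nu,B)$-smooth if it has a density with $\|dq/d\nu\|_{L_2(\nu)}\le B$.*

Mixtures of smooth measures are smooth, and so is any measure dominated by a smooth one.

### 2.2 Problem Setting

There are $T\ge4$ episodes of $H\ge2$ steps. At step $h$ the learner is in a state $s$ of a standard Borel space $\mathcal S_h$ and sees contexts $\mathbf x(s,a)\in\mathbb R^d$ for $a\in\{1,\dots,K\}$. It chooses an action, receives a reward $y\in[0,1/H]$ with mean $r_h(s,a)$, and moves to a state drawn from $P_h(\cdot\mid s,a)$. The terminal state after step $H$ has zero contexts. We write $P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$.

**Assumption 1.** *All contexts have norm at most $1$, and the following hold for a known $S\ge1$.*

1. *$r_h=\langle\theta_h,\mathbf x\rangle$ with $\|\theta_h\|\le S$.*
2. *For $h<H$ and every measurable $f:\mathcal S_{h+1}\to[-1,1]$, we have $P_hf=\langle\mathbf w_h(f),\mathbf x\rangle$ with $\|\mathbf w_h(f)\|\le S$.*

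Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^*$ be the optimal one. The initial state $s_{t,1}$ of episode $t$ may depend arbitrarily on the past. The learner knows $T$, and its regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(V_1^*(s_{t,1})-\sum_{h=1}^Hy_{t,h}\Big).$$

### 2.3 Sketching and Uniform Convergence

Spectral Compensation Frequent Directions (SCFD) approximates a covariance matrix by a low-rank matrix plus a multiple of the identity. Theorem 1 of Chen et al. [2020], with $k=1$, gives the following.

**Fact 1.** *Run SCFD with sketch size $m=\lceil\sqrt T\rceil+1$ on at most $T$ vectors $\mathbf x_i$ of norm at most $1$. Its output $\widehat{\mathbf C}\succeq0$ satisfies $\|\widehat{\mathbf C}-\sum_i\mathbf x_i\mathbf x_i^\top\|_2\le\sqrt T$.*

Updates take amortized time $O(md)$, as do products with $\widehat{\mathbf C}$ or $(\widehat{\mathbf C}+\lambda\mathbf I)^{-1}$. If $d\le m$, we keep the exact matrix.

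The next fact combines sequential symmetrization [Rakhlin et al., 2015a], the Lipschitz composition lemma of Rakhlin et al. [2015b], and the bound $\sqrt T$ on the sequential Rademacher complexity of a Hilbert unit ball.

**Fact 2.** *Let $\omega_1,\dots,\omega_T$ be an adapted process, and let $\mathbf v_1(\omega),\dots,\mathbf v_k(\omega)$ have norm at most $1$. Let $\Phi(\cdot,\omega)$ vanish at $0$ and be $L$-Lipschitz on $[-1,1]^k$ in the maximum norm. Put $F_{\mathbf u}(\omega)=\Phi\big((\langle\mathbf u_i,\mathbf v_i(\omega)\rangle)_{i\le k},\omega\big)$. Then*

$$\mathbb E\sup_{\|\mathbf u_i\|\le1}\Big|\sum_t\big(F_{\mathbf u}(\omega_t)-\mathbb E[F_{\mathbf u}(\omega_t)\mid\text{past}]\big)\Big|=O\big(Lk\sqrt T\log^{3/2}T\big).$$

## 3 Main Results

We first prove a structural property of the model. We then present the algorithm and analyze its regret.

### 3.1 A Common Reference Measure

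Put $B=\sqrt2S$.

**Theorem 1.** *Under Assumption 1, for each $2\le h\le H$ there is a probability measure $\nu_h$ such that every $P_{h-1}(\cdot\mid s,a)$ is $(\nu_h,B)$-smooth.*

This is an application of the little Grothendieck theorem [Maurey, 1974; Pisier, 2012]. We include the short argument.

*Proof.* Choose state-action pairs whose contexts $\mathbf x_i$ form a basis of the span $U$ of all contexts at step $h-1$. Let $\sigma$ be the average of their transition laws, and let $p_i$ be their densities with respect to $\sigma$. Define the bounded function $\boldsymbol\mu:\mathcal S_h\to U$ by $\langle\boldsymbol\mu,\mathbf x_i\rangle=p_i$.

Then $\int f\boldsymbol\mu\,d\sigma$ is the projection of $\mathbf w_{h-1}(f)$ onto $U$. Hence $P_{h-1}(\cdot\mid s,a)$ has density $\langle\boldsymbol\mu,\mathbf x(s,a)\rangle$. Taking $f=\operatorname{sign}\langle\mathbf u,\boldsymbol\mu\rangle$ also gives $\int|\langle\mathbf u,\boldsymbol\mu\rangle|\,d\sigma\le S\|\mathbf u\|$.

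Let $\mathbf A\succeq0$ have trace $1$, and let $\mathbf g\sim N(0,\mathbf A)$. Then

$$\int\sqrt{\boldsymbol\mu^\top\mathbf A\boldsymbol\mu}\,d\sigma=\sqrt{\pi/2}\;\mathbb E\int|\langle\mathbf g,\boldsymbol\mu\rangle|\,d\sigma\le\sqrt{\pi/2}\,S .$$

For probability densities $\psi$ bounded away from zero, put $F(\psi,\mathbf A)=\int\boldsymbol\mu^\top\mathbf A\boldsymbol\mu/\psi\,d\sigma$. Taking $\psi\propto\sqrt{\boldsymbol\mu^\top\mathbf A\boldsymbol\mu}+\delta$ and letting $\delta\to0$ shows that $\inf_\psi F(\psi,\mathbf A)\le\pi S^2/2$.

The function $F$ is convex in $\psi$ and linear in $\mathbf A$, which ranges over a compact convex set. By the minimax theorem [Fan, 1953], one $\psi$ satisfies $F(\psi,\mathbf A)\le2S^2$ for all $\mathbf A$. Set $\nu_h=\psi\sigma$ and take $\mathbf A=\mathbf x\mathbf x^\top/\|\mathbf x\|^2$. □

From now on, "smooth" at step $h$ means $(\nu_h,B)$-smooth. For $h\ge2$, the law of $s_h$ is smooth under every policy and initial state. The learner never needs to know $\nu_h$.

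**Remark 1.** By Cauchy–Schwarz, the mean context $\bar{\mathbf x}$ of any policy at step $h\ge2$ satisfies

$$\bar{\mathbf x}\bar{\mathbf x}^\top\preceq B^2\int\sum_a\mathbf x(s,a)\mathbf x(s,a)^\top d\nu_h(s).$$

The right side has trace at most $KB^2$. So all mean contexts lie within $B\sqrt{K/m}$ of one subspace of dimension at most $m$, however heavy the spectral tail of the individual contexts is.

### 3.2 Exploration by Returning to Contexts

Set

$$W=2S,\qquad n=\lceil\sqrt T\rceil,\qquad\gamma=T^{-1/22},\qquad\lambda=\gamma^{-15}.$$

A vector $\mathbf u$ defines a greedy action, which maximizes $\langle\mathbf u,\mathbf x(s,a)\rangle$, and a value function

$$f_{\mathbf u}(s)=\min\Big\{1,\max_a\langle\mathbf u,\mathbf x(s,a)\rangle_+\Big\}.$$

For each $2\le h\le H$ we keep a list $\mathcal D_h$ of transitions $(\mathbf x,y,s')$ and the SCFD sketch $\widehat{\mathbf C}_h$ of their contexts. Let $\mathbf R_h=\lambda(\widehat{\mathbf C}_h+\lambda\mathbf I)^{-1}$. This matrix shrinks the directions that have been observed often.

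For $\iota\in\{0,1\}$, let $\mathrm{Fit}_h(\iota,\mathbf u)$ be the result of $2n$ projected gradient steps, started at zero with step size $1/(4T)$, on

$$\min_{\|\mathbf w\|\le W}\ \mathbf w^\top\widehat{\mathbf C}_h\mathbf w-2\sum_{(\mathbf x,y,s')\in\mathcal D_h}\langle\mathbf w,\mathbf x\rangle\big(\iota y+f_{\mathbf u}(s')\big).\tag{1}$$

The gradient is $4T$-Lipschitz, so the optimization error is at most $W^2\sqrt T$.

A *goal* is a pair $g=(k,\mathbf z)$, where $2\le k\le H$ and $\mathbf z$ is either zero or a context stored in $\mathcal D_k$. There are at most $HT$ goals.

**Algorithm 1: Planning**

1. For each goal $g=(k,\mathbf z)$, set $\mathbf u^g_k=\mathbf R_k\mathbf z$ and $\mathbf u^g_h=\mathbf 0$ for $h>k$. For $h=k-1,\dots,2$, set $\mathbf u^g_h=\mathrm{Fit}_h(0,\mathbf u^g_{h+1})$. Write $f_h^g=f_{\mathbf u_h^g}$.
2. Set $\widehat{\mathbf u}_{H+1}=\mathbf 0$. For $h=H,\dots,2$, set $\widehat{\mathbf u}_h=\mathrm{Fit}_h(1,\widehat{\mathbf u}_{h+1})$. Write $\widehat V_h=f_{\widehat{\mathbf u}_h}$, and let $\widehat\pi$ be the greedy policy.

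**Algorithm 2: Exploration by Returning to Contexts (ERC)**

Divide the episodes into epochs of length $n$; the last may be shorter. At the start of each epoch, add the newly stored transitions to the lists and sketches, and run Algorithm 1. Let $p$ be uniform on the goals and set $\mathbf w=\mathbf 0$. In each episode, do one of the following.

- **With probability $1-\gamma$, exploit.** Act greedily for $\mathbf w$ at step 1, then follow $\widehat\pi$.
- **With probability $\gamma$, explore.**
  1. Draw $g\sim p$ and an independent uniform $\ell\in\{2,\dots,H\}$.
  2. Act uniformly at step 1, and greedily for $\mathbf u_h^g$ at steps $2\le h<\ell$.
  3. Act uniformly at steps $h\ge\ell$, and store these transitions.
  4. Multiply each $p(g')$ by $\exp(f_2^{g'}(s_2)/\sqrt n)$ and normalize.
  5. Take a gradient step of size $1/(4\sqrt n)$ on $(\langle\mathbf w,\mathbf x(s_1,a_1)\rangle-y_1-\widehat V_2(s_2))^2$, and project $\mathbf w$ onto the ball of radius $W$.

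One call to Fit takes time $O(TKd)$. There are at most $n$ epochs, each with at most $H^2T$ calls. The total time is therefore $O(H^2KT^{5/2}d)$, and the space is $O(H(H+K)Td)$.

### 3.3 Regret Analysis

**Theorem 2.** *Under Assumption 1, in every dimension and for adaptively chosen initial states, ERC satisfies*

$$\mathrm{Regret}(T)=\tilde O\big(H^2K^{3/2}S^2T^{21/22}\big).$$

*Proof sketch.* Call a state covered if the accumulated sampling density, relative to $\nu_h$, is at least $\lambda$. By Theorem 1, regression is accurate on covered states, on average under every policy.

Stop a policy when it leaves the covered states, and let $\bar{\mathbf x}$ be its mean context at step $h$. Its probability of leaving at the next step is $O(S\sqrt{\bar{\mathbf x}^\top\mathbf R_h\bar{\mathbf x}})$. Maximizing this convex function over policies is not a planning problem. However, $\bar{\mathbf x}^\top\mathbf R_h\bar{\mathbf x}$ is an average of $\mathbf z^\top\mathbf R_h\bar{\mathbf x}$ over the policy's own contexts $\mathbf z$. Some stored context nearly attains that average, so one of the goals has a large value.

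Thus either some goal has a large value or $\widehat\pi$ is nearly optimal. Pursuing a goal of large value visits poorly sampled states, and this can happen only rarely. Appendices A and B give the complete proof.

The stopping device follows the truncation arguments of Mhammedi et al. [2023] and Golowich et al. [2024]. The count of poorly sampled visits adapts the coverability analysis of Xie et al. [2023]. Amortila et al. [2024] study second-moment coverability conditions like Definition 1.

**Corollary 1.** *Theorem 2 also holds when the contexts lie in a separable Hilbert space and Assumption 1 holds there. Given their inner products, ERC runs in time polynomial in $H$, $K$ and $T$.*

*Proof.* Let $\sigma$ be a mixture, with positive weights, of the transition laws of a countable dense set of contexts. By Assumption 1, the map from contexts to transition laws extends to a linear operator $\mathcal A$ from their closed span into $L_1(\sigma)$, of norm at most $S$. The little Grothendieck theorem gives a probability density $\psi$ with $\int(\mathcal A\mathbf u)^2/\psi\,d\sigma\le\frac\pi2S^2\|\mathbf u\|^2$ for all $\mathbf u$ [Maurey, 1974; Pisier, 2012]. This is Theorem 1, and no other step uses finite dimension. All computed vectors lie in the span of the at most $HKT$ observed contexts. □

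The next theorem, proved in Appendix C, identifies the best possible exponent.

**Theorem 3.** *Under Assumption 1 with a fixed initial state, there is an algorithm, with no bound on its running time, such that in every dimension*

$$\mathrm{Regret}(T)=\tilde O\big(HS^2(2K)^{\lceil\log_2\log_2T\rceil}\,T^{3/4}\big).$$

*Conversely, every algorithm has regret $\Omega(T^{3/4})$ on some such instance with $H=K=2$, $S=1$ and $d=\lceil\sqrt T\rceil+1$.*

For fixed $K$, the factor involving $K$ is a power of $\log T$.

### 3.4 Discussion

Table 1 compares the guarantees, with $H$, $K$ and $S$ treated as constants.

| Method | Setting | Polynomial time | Regret, up to logarithms |
|---|---|---|---|
| CBSCFD [Chen et al., 2020] | bandit | yes | $(\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T})\sqrt{mT}$ |
| Abe and Long [1999] | bandit | yes | $T^{3/4}$ |
| Jin et al. [2020] | MDP | yes | $d^{3/2}\sqrt T$ |
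| He et al. [2023] | MDP | yes | $d\sqrt T+\mathrm{poly}(d)$ |
| Theorem 2 | MDP | yes | $T^{21/22}$ |
| Theorem 3 | MDP, fixed start | no | $T^{3/4}$ |

Table 1: Here $m$ is the sketch size and $\Delta_T$ is the spectral error of the sketch.

Our bounds help when $S$ is small and $d$ is large or infinite, which is the usual regime for kernel methods. Tabular MDPs with one-hot contexts have $S\ge\sqrt d$, and the earlier bounds are better for them. Unlike CBSCFD, ERC stores past transitions. The sketch only speeds up its linear algebra.

## 4 Examples

We report no experiments. Three examples show the role of the assumptions.

**A heavy tail.** Take a combination lock in which one action keeps the learner on a good path and all other actions leave it for good. Attach to each state a fresh uniform label $i\le N$. Use the context $(\mathbf e_{\rm good}+\mathbf e_{i,a})/\sqrt2$ for pairs that lead to a good state, and $(\mathbf e_{\rm bad}+\mathbf e_{i,a})/\sqrt2$ for the others. The transitions satisfy Assumption 1 with $S=2$ for every $N$.

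If $N\gg T^2$, labels are unlikely to repeat at a given step. The usual bonus then never decays, as in the noisy-TV problem [Burda et al., 2019]. A fresh label contributes nothing to $\mathbf z^\top\mathbf R_h\mathbf x$. Returning before exploring is also the principle of Go-Explore [Ecoffet et al., 2021].

**The number of actions matters.** With $K$ orthonormal contexts, of which one is rewarded, finding the best action takes $\Omega(K)$ episodes although $S=1$.

**Bounded value weights do not suffice.** Take a binary tree of depth $H$ with one-hot contexts and one rewarded leaf. Every action-value function has weights of norm at most $1$, yet finding the leaf takes $\Omega(2^H)$ episodes. Here the transition weights are exponentially large.

## 5 Conclusions

Linear and kernel MDPs with finitely many actions and bounded norms can be learned in polynomial time without any condition on dimension or spectrum. A gap remains between the exponent $21/22$ of our efficient algorithm and the exponent $3/4$ of Theorem 3. We do not know whether polynomial time suffices for the latter.

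## A Proof of Lemmas

Let $\mathcal F_t$ be the history up to and including $s_{t,1}$. Let $p_t$ and $\mathbf w_t$ be the values of $p$ and $\mathbf w$ at that time. Given $\mathcal F_t$, let $d_{t,h}$ be the law of $s_h$ when the first action is uniform and the later actions are greedy for a goal drawn from $p_t$. Put $\rho_t=d_{t,2}$.

For a given epoch and $2\le h\le H$, define

$$D_h(\cdot)=\sum_{t\text{ before the epoch}}\Pr\big(\text{step }h\text{ of episode }t\text{ is stored},\ s_{t,h}\in\cdot\mid\mathcal F_t\big),$$

$$\|e\|_h^2=\int\frac1K\sum_ae(s,a)^2\,dD_h(s),\qquad G_h(N)=\Big\{\frac{dD_h}{d\nu_h}\ge N\Big\}.$$

Each value of $\ell$ has probability at least $1/H$. Also, if step $h<H$ is stored, then its action is uniform and step $h+1$ is stored. Therefore

$$D_h\ge\frac\gamma H\sum_{t\text{ before the epoch}}d_{t,h},\qquad D_{h+1}\ge\int\frac1K\sum_aP_h(\cdot\mid s,a)\,dD_h(s).\tag{2}$$

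**Lemma 1.** *Let $N>0$ and $2\le h\le H$.*

*(a) Every smooth $q$ satisfies $\int_{G_h(N)}\max_a|e(s,a)|\,dq\le B\sqrt{K/N}\,\|e\|_h$.*

*(b) We have $\sum_{t=1}^Td_{t,h}(G_h(N)^c)\le HN/\gamma+Bn^{3/2}$, where each set is that of the epoch containing $t$.*

*Proof.* (a) By Cauchy–Schwarz, the integral is at most $B(\int_{G_h(N)}\sum_ae^2\,d\nu_h)^{1/2}$. On $G_h(N)$ we have $\nu_h\le D_h/N$.

(b) Let $\varphi_j$ be the $\nu_h$-density of the sum of $d_{t,h}$ over epoch $j$. Then $\|\varphi_j\|_{L_2(\nu_h)}\le Bn$. By (2), a state outside $G_h(N)$ in epoch $j$ has $\sum_{i<j}\varphi_i<HN/\gamma$, up to a null set.

At any given state, the sum of $\varphi_j$ over such epochs is thus at most $HN/\gamma+\max_j\varphi_j$. Now integrate, and use $\nu_h(\max_j\varphi_j)\le(\sum_j\nu_h(\varphi_j^2))^{1/2}\le Bn^{3/2}$. □

**Lemma 2.** *For each epoch there is a random variable $\xi$, with $\mathbb E\xi\le\beta=\tilde O(HKS^2\sqrt T)$, such that the following hold for all $2\le h\le H$ and all $\|\mathbf w\|,\|\mathbf u\|\le W$.*

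*(a) $\big|\mathbf w^\top\widehat{\mathbf C}_h\mathbf w-\|\langle\mathbf w,\mathbf x\rangle\|_h^2\big|\le\xi$.*

*(b) For $\iota\in\{0,1\}$, the residual $e=\langle\mathrm{Fit}_h(\iota,\mathbf u),\mathbf x\rangle-\iota r_h-P_hf_{\mathbf u}$ satisfies $\|e\|_h^2\le\xi$.*

*(c) If $c\in[0,1]$ and $\langle\mathbf w,\mathbf z\rangle\le c$ for every context $\mathbf z$ in $\mathcal D_h$, then $\|(\langle\mathbf w,\mathbf x\rangle-c)_+\|_h^2\le\xi$.*

*Proof.* Consider the functions

$$(\langle\mathbf w,\mathbf x\rangle-c)_+^2\qquad\text{and}\qquad\langle\mathbf w,\mathbf x\rangle(\iota y+f_{\mathbf u}(s'))$$

of the transition at step $h$, set to zero when that transition is not stored. After rescaling $\mathbf w$ and $\mathbf u$, each is an $O(W^2)$-Lipschitz function of at most $K+1$ linear forms. The number $c$ counts as one form.

Let $\xi_0$ be the largest deviation, over all parameters and all $h$, between the sum of such a function over earlier episodes and the sum of its conditional means. Fact 2, summed over $h$ and $\iota$, gives $\mathbb E\xi_0=\tilde O(HKS^2\sqrt T)$.

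Part (c) holds with bound $\xi_0$. Using $c=0$ with $\pm\mathbf w$, and then Fact 1, gives (a) with bound $2\xi_0+W^2\sqrt T$.

For (b), write $\iota r_h+P_hf_{\mathbf u}=\langle\mathbf w^*,\mathbf x\rangle$ with $\|\mathbf w^*\|\le W$. The objective (1) is uniformly within $4\xi_0+W^2\sqrt T$ of

$$\|\langle\mathbf w-\mathbf w^*,\mathbf x\rangle\|_h^2-\|\langle\mathbf w^*,\mathbf x\rangle\|_h^2.$$

Comparing the output of Fit with $\mathbf w^*$ gives $\|e\|_h^2\le8\xi_0+3W^2\sqrt T$. Take this quantity as $\xi$. □

The next lemma is the main step. It holds for all smooth $\rho$ simultaneously, so $\rho$ may depend on the data.

**Lemma 3.** *Fix an epoch and a smooth probability measure $\rho$ on $\mathcal S_2$. Put $v=\max_g\rho(f_2^g)$ and $\eta=B\sqrt{K\xi/\lambda}$. Then both $\rho((V_2^*-\widehat V_2)_+)$ and $\rho((\widehat V_2-V_2^{\widehat\pi})_+)$ are at most*

$$\rho(G_2(\lambda)^c)+3HS\sqrt{v+H\eta}.$$

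*Proof.* The claim is trivial if $H\eta>1$. Assume $H\eta\le1$, which implies $\xi\le\lambda$. Write $G_h=G_h(\lambda)$.

Run any Markov policy from $s_2\sim\rho$. Let $q_h$ be the law of $(s_h,a_h)$ restricted, without normalization, to the event $s_2\in G_2,\dots,s_h\in G_h$. Its state marginal is smooth and is supported on $G_h$. By Lemma 1(a),

$$\|e\|_h^2\le\xi\quad\Longrightarrow\quad q_h(|e|)\le\eta.\tag{3}$$

*Step 1: the goals bound correlations with stored contexts.* Fix $k$ and let $\bar{\mathbf x}=\int\mathbf x\,dq_k$. Take a goal $g=(k,\mathbf z)$, and let $e_h$ be the residual of its fit at step $h<k$. Since $P_hf^g_{h+1}\le1$, every action satisfies

$$f_h^g(s)\ge P_hf_{h+1}^g(s,a)-|e_h(s,a)|.$$

Because $f_{h+1}^g\ge0$, Lemma 2(b) and (3) give $q_h(f_h^g)\ge q_{h+1}(f_{h+1}^g)-\eta$. Moreover, $\|\mathbf R_k\mathbf z\|\le1$, so $q_k(f_k^g)\ge\mathbf z^\top\mathbf R_k\bar{\mathbf x}$. Hence

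$$c:=\max_{\mathbf z}\mathbf z^\top\mathbf R_k\bar{\mathbf x}\le v+(k-2)\eta,$$

where $\mathbf z$ ranges over zero and the contexts in $\mathcal D_k$. Note that $c\in[0,1]$.

*Step 2: the stored contexts bound the mean.* Apply Lemma 2(c) with $\mathbf w=\mathbf R_k\bar{\mathbf x}$, and then (3). This gives

$$\bar{\mathbf x}^\top\mathbf R_k\bar{\mathbf x}=q_k(\langle\mathbf w,\mathbf x\rangle)\le c+q_k\big((\langle\mathbf w,\mathbf x\rangle-c)_+\big)\le v+H\eta.\tag{4}$$

*Step 3: the policy rarely leaves the covered states.* For $k<H$, let $\mathbf b=\mathbf w_k(\mathbf 1_{G_{k+1}^c})$. The probability that the first exit occurs at step $k+1$ is $\langle\mathbf b,\bar{\mathbf x}\rangle$.

The function $\langle\mathbf b,\mathbf x\rangle$ takes values in $[0,1]$, so it dominates its square. By (2),

$$\|\langle\mathbf b,\mathbf x\rangle\|_k^2\le D_{k+1}(G_{k+1}^c)\le\lambda .$$

Lemma 2(a) now gives $\mathbf b^\top\mathbf R_k^{-1}\mathbf b\le S^2+(\lambda+\xi)/\lambda\le3S^2$. By Cauchy–Schwarz and (4),

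$$\langle\mathbf b,\bar{\mathbf x}\rangle\le\kappa:=\sqrt3\,S\sqrt{v+H\eta}.\tag{5}$$

*Step 4: the reward plan is accurate.* Let $e_h$ now denote the residuals of the reward plan. Take either $\Gamma_h=(V_h^*-\widehat V_h)_+$ with an optimal policy, or $\Gamma_h=(\widehat V_h-V_h^{\widehat\pi})_+$ with the policy $\widehat\pi$. In both cases $0\le\Gamma_h\le1$ and $\Gamma_{H+1}=0$. The action $a$ of the policy satisfies

$$\Gamma_h(s)\le P_h\Gamma_{h+1}(s,a)+|e_h(s,a)|.$$

In the first case this follows from $V_h^*\le1$ and $\widehat V_h(s)\ge\min\{1,\langle\widehat{\mathbf u}_h,\mathbf x(s,a)\rangle\}$. In the second it follows from $\widehat V_h(s)\le\langle\widehat{\mathbf u}_h,\mathbf x(s,a)\rangle_+$.

By (3) and (5), $q_h(\Gamma_h)\le q_{h+1}(\Gamma_{h+1})+\kappa+\eta$ for $h<H$, and $q_H(\Gamma_H)\le\eta$. Therefore $\rho(\Gamma_2)\le\rho(G_2^c)+H\kappa+H\eta$. The claim follows because $H\eta\le\sqrt{H\eta}$. □

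Let $n_j$ be the length of epoch $j$, and let $\bar\rho_j$ be the average of $\rho_t$ over that epoch. Put $v_j=\max_g\bar\rho_j(f_2^g)$.

**Lemma 4.** $\mathbb E\sum_jn_jv_j=\tilde O(H^2KS^2\gamma^2T)$.

*Proof.* Take a goal $g=(k,\mathbf z)$ with residuals $e_h$ for $h<k$, and put $e_k=\langle\mathbf R_k\mathbf z,\mathbf x\rangle$. Since $\mathbf R_k\widehat{\mathbf C}_k\mathbf R_k\preceq\lambda\mathbf I$, Lemma 2 gives $\|e_h\|_h^2\le\lambda+\xi$ for all $2\le h\le k$.

With $f^g_{k+1}=0$, the greedy action satisfies

$$f_h^g(s)\le P_hf^g_{h+1}(s,a)+\min\{1,|e_h(s,a)|\}.$$

Unroll this inequality along the greedy policy. Use Lemma 1(a) on $G_h(N)$ and the bound $1$ elsewhere. Averaging over $g\sim p_t$ gives

$$\sum_gp_t(g)\rho_t(f_2^g)\le\sum_{h=2}^Hd_{t,h}(G_h(N)^c)+HB\sqrt{K(\lambda+\xi)/N}.\tag{6}$$

Let $I_t$ indicate that episode $t$ explores. Within an epoch, $p_t$ runs exponential weights on the gains $I_tf_2^g(s_{t,2})\in[0,1]$. Its regret is at most $\sqrt n(\ln(HT)+1/8)$ [Cesa-Bianchi and Lugosi, 2006].

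These gains have conditional means $\gamma\rho_t(f_2^g)$. By the Azuma–Hoeffding inequality, their summed deviations from these means have expected maximum $\tilde O(\sqrt n)$ over the goals. Hence

$$\mathbb E[n_jv_j]\le\mathbb E\sum_{t\in\text{epoch }j}\sum_gp_t(g)\rho_t(f_2^g)+\tilde O(\sqrt n/\gamma).$$

Sum over the epochs, and apply (6), Lemma 1(b) and Jensen's inequality:

$$\frac1T\,\mathbb E\sum_jn_jv_j\le\frac{H^2N}{\gamma T}+HB\sqrt{\frac{K(\lambda+\beta)}N}+\tilde O\Big(\big(HB+\gamma^{-1}\big)T^{-1/4}\Big).$$

Take $N=\gamma^{-19}$. Since $T=\gamma^{-22}$, $\lambda=\gamma^{-15}$ and $\beta=\tilde O(HKS^2\gamma^{-11})$, each term is $\tilde O(H^2KS^2\gamma^2)$. □

## B Proof of Theorem 2

*The first action.* Within an epoch, $r_1+P_1\widehat V_2=\langle\mathbf w^*,\mathbf x\rangle$ for a fixed $\mathbf w^*$ of norm at most $W$. Put

$$\delta_t=\max_a|\langle\mathbf w_t-\mathbf w^*,\mathbf x(s_{t,1},a)\rangle|.$$

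The losses in the last line of Algorithm 2 have gradients of norm at most $4W$. Online gradient descent therefore has regret at most $4W^2\sqrt n$ per epoch [Zinkevich, 2003]. Counting the loss as zero in exploiting episodes, the conditional excess loss over $\mathbf w^*$ is at least $\gamma\delta_t^2/K$. Thus $\mathbb E\sum_t\delta_t^2\le4W^2Kn^{3/2}/\gamma$, and

$$\mathbb E\sum_t\delta_t=O\big(S\sqrt K\,T^{7/8}\gamma^{-1/2}\big)=O\big(S\sqrt K\,\gamma T\big).\tag{7}$$

*One episode.* Exploration contributes at most $\gamma$ to the expected regret of an episode. When exploiting, the first action maximizes $r_1+P_1\widehat V_2$ up to an error $2\delta_t$. Also, $P_1(\cdot\mid s_{t,1},a)\le K\rho_t$ for every $a$. So the conditional regret of episode $t$ is at most

$$\gamma+2\delta_t+K\rho_t\big((V_2^*-\widehat V_2)_+\big)+K\rho_t\big((\widehat V_2-V_2^{\widehat\pi})_+\big).$$

*Summation.* Apply Lemma 3 to the smooth measure $\bar\rho_j$ in each epoch, and write $\eta_j$ for its value of $\eta$. Lemma 1(b) and Jensen's inequality give

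$$\mathrm{Regret}(T)\le\gamma T+2\,\mathbb E\sum_t\delta_t+2K\Big(\frac{H\lambda}\gamma+Bn^{3/2}\Big)+6KHS\sqrt{T\;\mathbb E\sum_jn_j(v_j+H\eta_j)}.$$

We have $\lambda/\gamma=\gamma^6T$ and $n^{3/2}=O(\gamma T)$. Moreover,

$$\mathbb E\eta_j\le B\sqrt{K\beta/\lambda}=\tilde O(\sqrt H\,KS^2\gamma^2).$$

Together with (7) and Lemma 4, this yields $\mathrm{Regret}(T)=\tilde O(H^2K^{3/2}S^2\gamma T)$. Since $\gamma T=T^{21/22}$, the theorem follows. □

## C Proof of Theorem 3

Applying Theorem 1 over several steps improves the integrability of the densities.

**Lemma 5.** *Fix the initial state, a step $h$ and an integer $k\ge1$. There is a probability measure $\sigma_h$ such that, under every Markov policy, the law of $(s_h,a_h)$ has a density of $L_{2^k}(\sigma_h)$ norm at most $2S^2(2K)^k$.*

*Proof.* If $h\le k$, take the law under uniform actions. All densities are then at most $K^h$.

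Suppose $h>k$. Given a probability measure $\sigma$ on $\mathcal S_l$, let $\sigma'$ be the average of $\nu_{l+1}$ and the law reached from $\sigma$ by a uniform action. One step of a Markov policy is a positive linear operator from $\sigma$-densities to $\sigma'$-densities. Its $L_\infty\to L_\infty$ norm is at most $2K$. By Theorem 1, its $L_1\to L_2$ norm is at most $\sqrt2B=2S$. By Riesz–Thorin interpolation, its $L_q\to L_{2q}$ norm is at most $2K(2S)^{1/q}$.

Start at step $h-k+1$ with the $L_2$ bound $B$. Apply the estimate with $q=2,4,\dots,2^{k-1}$. The state density at step $h$ then has $L_{2^k}$ norm at most $2SB(2K)^{k-1}$. Adding the action, with the uniform reference measure, costs a factor of at most $K$. □

**Upper bound.** We use the penalized optimism of Liu et al. [2023] and a potential argument in the style of Xie et al. [2023].

Store all transitions. For $\mathbf u=(\mathbf u_1,\dots,\mathbf u_H)$ with $\|\mathbf u_h\|\le W$, and with $\mathbf u_{H+1}=\mathbf 0$, define

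$$L_{t,h}(\mathbf w,\mathbf u)=\sum_{i<t}\big(\langle\mathbf w,\mathbf x_{i,h}\rangle-y_{i,h}-f_{\mathbf u_{h+1}}(s_{i,h+1})\big)^2,$$

$$\mathcal E_t(\mathbf u)=\sum_h\Big(L_{t,h}(\mathbf u_h,\mathbf u)-\min_{\|\mathbf w\|\le W}L_{t,h}(\mathbf w,\mathbf u)\Big).$$

Let $\tau=T^{3/4}$. In episode $t$, choose $\mathbf u^t$ maximizing $f_{\mathbf u_1}(s_1)-\mathcal E_t(\mathbf u)/\tau$, and follow its greedy policy $\pi_t$.

Put $e_h^{\mathbf u}=\langle\mathbf u_h,\mathbf x\rangle-r_h-P_hf_{\mathbf u_{h+1}}$ and $\bar{\mathcal E}_t(\mathbf u)=\sum_h\sum_{i<t}\mathbb E^{\pi_i}[(e_h^{\mathbf u})^2]$. The squared targets cancel in $\mathcal E_t$. So the argument of Lemma 2 gives $\sup_{\mathbf u}|\mathcal E_t-\bar{\mathcal E}_t|\le\xi_t$, where $\mathbb E\xi_t\le\beta=\tilde O(HKS^2\sqrt T)$.

The weights of the optimal action-value functions are feasible and have $\bar{\mathcal E}_t=0$. Hence

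$$V_1^*(s_1)-f_{\mathbf u_1^t}(s_1)\le\big(2\xi_t-\bar{\mathcal E}_t(\mathbf u^t)\big)/\tau.\tag{8}$$

Let $m_{t,h}=\min\{1,|e_h^{\mathbf u^t}|\}$. Unrolling the greedy policy gives

$$f_{\mathbf u_1^t}(s_1)-V_1^{\pi_t}(s_1)\le\sum_h\mathbb E^{\pi_t}[m_{t,h}].\tag{9}$$

Set $k=\lceil\log_2\log_2T\rceil$, $q=2^k$ and $A=4S^2(2K)^k$. Fix $h$, and let $\varphi_t$ be the density of $\pi_t$ given by Lemma 5. Put $\tilde\varphi_t=\min\{\varphi_t,A\}$ and $M_t=A+\sum_{i<t}\tilde\varphi_i$. The truncation removes mass at most $\int\varphi_t^q/A^{q-1}\,d\sigma_h\le A2^{-q}\le A/T$.

The inequality $\tilde\varphi_tm_{t,h}\le M_tm_{t,h}^2/\tau+\tau\tilde\varphi_t^2/(4M_t)$ now gives

$$\mathbb E^{\pi_t}[m_{t,h}]\le\frac AT+\frac{A+\sum_{i<t}\mathbb E^{\pi_i}[(e_h^{\mathbf u^t})^2]}\tau+\frac{\tau A}4\int\frac{\tilde\varphi_t}{M_t}\,d\sigma_h .$$

Since $\tilde\varphi_t\le M_t$, we have $\sum_t\tilde\varphi_t/M_t\le2\ln(M_{T+1}/M_1)\le2\ln(1+T)$.

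Add (8) and (9) and sum over $t$. The terms $\bar{\mathcal E}_t(\mathbf u^t)$ cancel, leaving

$$\mathrm{Regret}(T)\le HA+\frac{T(2\beta+HA)}\tau+\frac{\tau HA\ln(1+T)}2=\tilde O(HAT^{3/4}).$$

**Lower bound.** This is the standard bandit argument (cf. Abe and Long [1999]). Let $N=\lceil\sqrt T\rceil$ and $\delta=1/(8\sqrt N)$, and draw independent uniform signs $\zeta_1,\dots,\zeta_N$.

Step 1 has context $\mathbf e_0$ and reward zero, and leads to a uniform state $i\le N$. At state $i$, action $a\in\{1,2\}$ has context $(\mathbf e_0+(-1)^a\mathbf e_i)/\sqrt2$. Its reward is one half of a Bernoulli variable with mean $\frac12+(-1)^a\zeta_i\delta$. Assumption 1 holds with $S=1$.

Flipping one sign changes the law of the history by at most $16\delta^2T/N\le1/4$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over the signs, the learner therefore chooses the wrong action at step 2 with probability at least $1/4$ in every episode. Each such choice costs $\delta$, so some choice of signs gives regret at least $\delta T/4=\Omega(T^{3/4})$. □
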